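# Soft Regret Testing: A Characterization of Nash Equilibrium by Payoff-Based Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *radically uncoupled* rule uses only the player's own actions and payoffs. Call it *robust* if it still works when the game, instead of being fixed, merely converges on average. We determine all solution concepts that such rules can learn. They are the concepts that are nonempty, closed, and consistent with their own one-person prescriptions. Each of them is learned by a simple variant of regret testing, in every finite game with any number of players. Nash equilibrium is the only one that prescribes optimal choice to a lone decision maker, and no robust rule can select among Nash equilibria.

Keywords: learning, Nash equilibrium, regret, consistency, equilibrium selection

JEL Classification Numbers: C72, D83.

## 1 Learning and solution concepts

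Foster and Young [7] showed that two players can learn Nash equilibrium when each sees nothing but his own actions and payoffs. Germano and Lugosi [9] extended their procedure, regret testing, to generic games with more players. Further possibilities and limits appear in [1, 18].

One reason to want such theorems is to explain why Nash equilibrium, rather than something else, should describe people who know little about their situation. Convergence theorems alone cannot do this. Rules with the same information can be designed to select the best pure equilibrium [15], or to maximize total payoff even when the maximum is not an equilibrium [11]. Which solution concepts, then, can be learned? Does anything distinguish Nash equilibrium among them?

We answer both questions under one added requirement. A player who cannot see his opponents has little reason to trust that the game is exactly the same every period. Costs drift, other agents settle down gradually, and some periods are abnormal. We therefore ask that learning survive any perturbation of the game whose long-run average size is zero.

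It is not clear in advance that Nash equilibrium passes this test. Regret testing with a fixed tolerance reaches only approximate equilibria. Exact convergence is obtained in [7, 9] by shrinking the tolerance on a schedule. Near a mixed equilibrium, however, a perturbation a few times the current tolerance makes the test reject, and such perturbations tend to zero. Convergence results for converging sequences of games are available under special assumptions, such as monotonicity [6].

Our first result is that Nash equilibrium does pass, in every finite game. The rule that achieves this has no tolerance level and no common revision dates. It also learns any other equilibrium notion that is defined by a closed condition on each player's strategy and payoffs, provided that such equilibria always exist. Our main result is that nothing else can be learned robustly. A theory of individual choice thus has at most one learnable extension to games, and for payoff maximization this extension is Nash equilibrium. We also show that every radically uncoupled rule that learns Nash equilibrium can be led to any given equilibrium by altering a vanishing fraction of the periods.

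Several ingredients have earlier sources. Our consistency condition is a one-person form of the axioms of Peleg and Tijs [14], and Norde et al. [13] showed that those axioms leave no room for refinements. The contribution here is to prove that the axioms are equivalent to learnability. That limits of asymptotically optimizing behavior are equilibria is a familiar observation [8], and transferring a player between games that he cannot distinguish is the method of [1, 10]. The moods in our rule come from Young [18]. The convergence proof combines the enlargement of the set of dissatisfied players in Yongacoglu et al. [17], the infinite mean holding times of Bouchaud's trap model [3], and the method of occupation measures (see [2]).

Related questions are studied by Zhang et al. [19], who steer no-regret learners by payments and advice, and by Shah and Marden [16], who examine efficient learning in the presence of a deviant player. Du [5] considers a different notion of learnability, based on adjustment dynamics, which selects equilibria by their index.

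## 2 Soft regret testing

A player has $m$ actions, and his payoffs lie in $[0,1]$. At the start of period $t$ he holds a mixed strategy $p_t$ and is either *content* or *restless*. His initial strategy and mood are arbitrary.

**Step 1.** He draws an action $a_t$ from $x_t=(1-\lambda_t)p_t+\lambda_t(1/m,\dots,1/m)$ and receives a payoff $y_t$.

**Step 2.** He estimates the value of each action $a$ from the last $s_t$ periods:
$$\hat v_t(a)=\min\Big\{1,\ \frac1{s_t}\sum_{l=t-s_t+1}^{t}\frac{y_l\,\mathbf 1\{a_l=a\}}{x_l(a)}\Big\}.\tag{1}$$

**Step 3.** With probability $\rho_t$ he reviews his strategy. At a review, a restless player always revises. A content player revises with probability $f(r(p_t,\hat v_t))$, where
$$r(p,v)=\max_a v(a)-p\cdot v\tag{2}$$
is his regret. Without a revision, his strategy and mood stay as they are.

**Step 4.** When he revises, with probability $\gamma>0$ he draws his new strategy uniformly from the simplex. Otherwise he chooses it from his own data in any way he likes. He then tosses a fair coin to determine his mood.

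The function $f:[0,\infty)\to[0,1]$ is Lipschitz, positive on $(0,\infty)$, and *flat* at zero:
$$f(r)=O(r^k)\quad\text{as } r\to0,\text{ for every }k.\tag{3}$$
An example is $f(r)=e^{-1/r}$. The other parameters satisfy $\lambda_t,\rho_t\in(0,1)$, $1\le s_t\le t$, and
$$\lambda_t\asymp t^{-1/12},\qquad s_t\asymp t^{1/3},\qquad \sqrt t\,\rho_t\to c>0,\tag{4}$$
where $\asymp$ means that the ratio stays between two positive constants. The exponents merely ensure that estimates become accurate and that few sampling windows contain a review. Players may have different $f$, $\gamma$ and $c$, and may count time from different dates. Nothing depends on the game or on the number of players.

We allow one further freedom. In place of (2), a player may use any Lipschitz function $r(p,v)\ge0$ as his *measure of dissatisfaction*. For example, the distance from $p$ to the logit response to $v$ leads to quantal response equilibrium [12]. We call any such rule *soft regret testing*.

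The idea is as follows. Random search lands within $\eta$ of an equilibrium with a probability that is polynomial in $\eta$. By (3), the players then stay for a number of reviews that exceeds every polynomial in $1/\eta$. The most accurate discoveries therefore take up nearly all of the time, although nobody decides how accurate to be. Restlessness lets a player go on searching while he is nearly indifferent, as the last player to approach a completely mixed equilibrium must be.

## 3 Formal definitions and main results

A *game* $G$ consists of a finite nonempty set $N$ of players from an infinite pool, action sets $\{1,\dots,m_i\}$, and payoff functions $u_i$ normalized to take values in $(0,1)$. Let $\Delta_i$ be player $i$'s simplex and $X=\prod_i\Delta_i$. Games, vectors and functions carry the supremum norm. For $x\in X$, put
$$v_i(G,x)=\big(u_i(a,x_{-i})\big)_{a=1}^{m_i}.$$
We regard this vector as a one-person game for player $i$.

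A *solution concept* $S$ assigns to each game a set $S(G)\subseteq X$.

**Definition 1.** $S$ is *nonempty* if every $S(G)$ is nonempty. It is *closed* if $G^k\to G$, $x^k\to x$ and $x^k\in S(G^k)$ imply $x\in S(G)$. It is *consistent* if
$$x\in S(G)\iff x_i\in S\big(v_i(G,x)\big)\text{ for every }i\in N.\tag{5}$$

A *rule* chooses a player's mixed strategy $x_{i,t}$, his *behavior*, as a measurable function of his own past actions, his own past payoffs, and private random numbers. A *system* specifies a rule for every player and every number of actions.

An *environment* is a strategy of Nature for fixed players and action sets. In period $t$, Nature sees past play and the current behaviors $x_t$, and chooses a game $G_t$, possibly at random. Actions are then drawn independently from $x_t$. Player $i$ receives 1 with probability $u_{i,t}(a_t)$ and 0 otherwise. Nature may correlate the payoffs of different players. A *constant game* is an environment with $G_t\equiv G$ and independent payoff draws.

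For a bounded sequence, write $b_t\rightsquigarrow b$ if $T^{-1}\sum_{t\le T}\|b_t-b\|\to0$. Equivalently, $b_t\to b$ outside a set of periods of density zero.

**Definition 2.** A profile $x$ is a *rest point* of a system in $G$ if, for every $\varepsilon>0$, there is an environment in which the following event has positive probability: $G_t\rightsquigarrow G'$ and $x_t\rightsquigarrow x'$ for some $(G',x')$ within $\varepsilon$ of $(G,x)$. Let $R(G)$ be the set of rest points.

The $\varepsilon$ accommodates limits that have a continuous distribution. By definition, $R$ is closed.

**Definition 3.** A system *robustly approaches* $S$ if, in every environment, almost surely,
$$G_t\rightsquigarrow G\ \text{ for some game }G\quad\Longrightarrow\quad \operatorname{dist}(x_t,S(G))\rightsquigarrow0.$$
It *learns* $S$ if in addition $R=S$. A concept is *learnable* if some system learns it.

Thus the solutions are the places where play can settle, and together they attract play. The distance to the empty set is taken to be infinite.

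Given measures of dissatisfaction $r_i$, let
$$E(G)=\{x\in X:\ r_i(x_i,v_i(G,x))=0\text{ for all }i\}.$$
Under (2) this is the set of Nash equilibria.

**Theorem 1.** *Let finitely many players use soft regret testing, and suppose that $E$ is nonempty in every game among any nonempty subset of them. There are numbers $\delta(G,\varepsilon)>0$ such that, in every environment, almost surely, for all $G$ and all $\varepsilon>0$,*
$$\limsup_T\frac1T\sum_{t\le T}\|G_t-G\|\le\delta(G,\varepsilon)\quad\Longrightarrow\quad\limsup_T\frac1T\sum_{t\le T}\operatorname{dist}(x_t,E(G))\le\varepsilon .$$
*In particular, soft regret testing with (2) robustly approaches Nash equilibrium in every finite game.*

Our main result is the following characterization.

**Theorem 2.** *A solution concept is learnable if and only if it is nonempty, closed and consistent. Every such concept is learned by soft regret testing.*

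**Theorem 3.** *Suppose a system has a rest point in every game, and its rest points in one-person games maximize payoff. Then its rest points in every game are exactly the Nash equilibria. Hence Nash equilibrium is the only learnable concept that prescribes only optimal strategies in one-person games.*

Many refinements are not closed. The next theorem applies to them as well.

**Theorem 4.** *Suppose that, in every constant three-person game, the distance from a system's behavior to the set of Nash equilibria almost surely tends to zero in the sense of $\rightsquigarrow$. Let $x$ be any Nash equilibrium of any game $G$. Then there is an environment in which, almost surely, $G_t=G$ outside a set of periods of density zero and $x_t\rightsquigarrow x$.*

The equilibrium $x$ may be Pareto dominated, risk dominated, or supported on weakly dominated actions. No system that robustly approaches Nash equilibrium can rule it out.

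**Remark 1.** The proof of Theorem 1 uses only that realized payoffs lie in $[0,1]$ and have the stated conditional means. It therefore covers deterministic payoffs, as in [7]. The converse results use random payoffs and perturbations that respond to play. Definition 3 also lets the limit game depend on the history, as it would if agents in the background settled down in response to the players. Theorem 4 does not need this last freedom.

**Remark 2.** Theorems 2 and 3 concern where behavior can settle. Rules whose behavior fluctuates forever may sustain other outcomes, such as correlated or approximately efficient ones. We make no claim about speed.

**Remark 3.** Approach to the set of Nash equilibria cannot be strengthened to convergence to a point. Give one player two actions worth $1/2$. In phase $k$, add $1/(k+2)$ to one of them, alternating with $k$, until the lifetime average of his behavior puts weight $0.9$ on it. If he robustly approaches optimal play, every phase ends almost surely. The games then converge, but his behavior does not.

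The proof of Theorem 1 shows that the long-run distribution of the players' states satisfies a flow inequality, and that only distributions concentrated on $E(G)$ can satisfy it. The converse results rest on separating players from one environment and recombining them in another.

## 4 Entry and exit flows

Fix $n$ players as in Theorem 1. The *state* in period $t$ is $z_t=(p_t,D_t)$, where $p_t\in X$ lists their strategies and $D_t$ is the set of restless players. The state space $Z=X\times2^N$ is compact. Define the estimation error
$$e_t(G)=\sum_i\|\hat v_{i,t}-v_i(G,p_t)\|.$$

**Lemma 1.** *There is a constant $K$ such that the following hold in every environment, whatever decisions the players make at their reviews.*

*i) Almost surely, for all $G$,*
$$\limsup_T\frac1T\sum_{t\le T}e_t(G)\le K\limsup_T\frac1T\sum_{t\le T}\|G_t-G\|.$$

*ii) If $\mathbb E\|G_t-G\|\to0$ for a fixed $G$, then $\mathbb E\,e_t(G)\to0$.*

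*iii) In a constant one-person game $G$, $e_t(G)=O(t^{-1/13})$ almost surely.*

The proof is in the Appendix.

Now fix $G$. If estimates were exact, player $i$ would revise in state $(p,D)$ with probability about $w_i(p,D)/\sqrt t$, where
$$w_i(p,D)=\begin{cases}c_i,& i\in D,\\ c_i\,f_i\big(r_i(p_i,v_i(G,p))\big),& i\notin D.\end{cases}\tag{6}$$
Put $w=\sum_iw_i$ and $\Lambda=\sum_ic_i$, so that $w\le\Lambda$. Let $\ell_i$ be the uniform distribution on $\Delta_i$. For a bounded measurable function $\varphi$ on $Z$, define
$$J_i\varphi(p,D)=\frac{\gamma_i}2\int\big[\varphi(q,p_{-i},D\cup\{i\})+\varphi(q,p_{-i},D\setminus\{i\})\big]\,\ell_i(dq),$$
$$L_G\varphi=\sum_iw_i\,(J_i\varphi-\varphi).$$
The operator $L_G$ preserves continuity.

Call a probability measure $\pi$ on $Z$ *balanced* if $\int L_G\varphi\,d\pi\le0$ for every continuous $\varphi\ge0$. This says that departures from any set of states are at least as frequent as arrivals by uniform search.

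**Lemma 2.** *Every balanced measure is concentrated on $E(G)\times\{\emptyset\}$.*

**Proof.** Let $\pi_D$ be the restriction of $\pi$ to $X\times\{D\}$, regarded as a measure on $X$. For a measure $\mu$ on $X$, let $U_i\mu$ be the product of $\ell_i$ with the marginal of $\mu$ on the other coordinates. The operators $U_i$ preserve order and total mass.

Balance is an inequality between finite measures on $Z$. Keeping just one term of the inflow, we obtain, for all $i$ and $D$ and for $D'\in\{D\cup\{i\},D\setminus\{i\}\}$,
$$w(\cdot,D')\,\pi_{D'}\ \ge\ \frac{\gamma_i}2\,U_i\big(w_i(\cdot,D)\,\pi_D\big).\tag{7}$$
Let $\kappa=\min_i\gamma_ic_i/(2\Lambda)$. For $i\in D$, (7) gives
$$\pi_D\ge\kappa\,U_i\pi_D,\qquad\pi_{D\setminus\{i\}}\ge\kappa\,U_i\pi_D.\tag{8}$$

Choose $D$ maximal under inclusion subject to $\pi_D\ne0$. Let $\nu$ be the marginal of $\pi_D$ on the coordinates outside $D$. Put $\ell_D=\bigotimes_{i\in D}\ell_i$ and $\mu=\ell_D\otimes\nu$. Applying the first inequality in (8) once for each member of $D$ gives
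$$\pi_D\ge\kappa^{|D|}\mu .$$
If $j\notin D$, then $\pi_{D\cup\{j\}}=0$ by maximality. By (7), $w_j(\cdot,D)$ vanishes $\pi_D$-almost everywhere. Since $f_j$ is positive away from zero,
$$r_j(p_j,v_j(G,p))=0\quad\text{for all }j\notin D\text{ and }\mu\text{-almost all }p.\tag{9}$$
If $D=\emptyset$, maximality implies that $\pi_\emptyset$ carries all the mass, and (9) is the desired conclusion.

Suppose then that $D\ne\emptyset$. Remove its members one at a time, using the second inequality in (8) for all but the last, and (7) for the last. This gives
$$w(\cdot,\emptyset)\,\pi_\emptyset\ge\Lambda\kappa^{|D|}\mu .$$
In particular $w(\cdot,\emptyset)>0$ holds $\mu$-almost everywhere, and
$$1\ge\pi_\emptyset(X)\ge\Lambda\kappa^{|D|}\iint\frac{\ell_D(dp_D)}{w(p_D,p_{-D},\emptyset)}\,\nu(dp_{-D}).\tag{10}$$

We show that the inner integral is infinite for $\nu$-almost all $p_{-D}$. By (9), Fubini's theorem and continuity, for almost all $p_{-D}$ the players outside $D$ have zero dissatisfaction at *every* $p_D$. Fix such a $p_{-D}$. It defines a game among the members of $D$, and by hypothesis $E$ contains a profile $p_D^*$ of that game. All $n$ players have zero dissatisfaction at $(p^*_D,p_{-D})$.

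Let $d=\sum_{i\in D}(m_i-1)$ and $0<\eta<1$. The set of points $(1-\eta)p_D^*+\eta q$, with $q\in\prod_{i\in D}\Delta_i$, has $\ell_D$-measure $\eta^d$. On this set every dissatisfaction is $O(\eta)$, so $w(\cdot,\emptyset)\le C\eta^{d+1}$ by (3), with $C$ independent of $\eta$. The inner integral is therefore at least $1/(C\eta)$ for every small $\eta$, and so it is infinite. Since $\nu\neq0$, this contradicts (10). □

## 5 Proof of Theorem 1

Let $\hat w_{i,t}$ be given by (6) at $z_t$, with $\hat v_{i,t}$ in place of $v_i(G,p_t)$, and put
$$\hat L_t\varphi=\sum_i\hat w_{i,t}\,(J_i\varphi-\varphi)(z_t).$$
This random variable does not refer to any game. Since $f_i$ and $r_i$ are Lipschitz, there is a constant $K'$ such that, for all $G$,
$$|\hat L_t\varphi-L_G\varphi(z_t)|\le K'\|\varphi\|\,e_t(G).\tag{11}$$

Let $\mathcal F_t$ describe everything up to and including the payoffs of period $t$, but not its reviews. Given $\mathcal F_t$, player $i$ revises with probability $\rho_{i,t}\hat w_{i,t}/c_i$. Two or more players review with probability $O(1/t)$. For $\varphi\ge0$, discarding the contribution of the new strategies that were not drawn uniformly can only lower the expectation of $\varphi(z_{t+1})$. Hence, by (4),
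$$\sqrt t\ \mathbb E\big[\varphi(z_{t+1})-\varphi(z_t)\mid\mathcal F_t\big]\ \ge\ \hat L_t\varphi-o(1)\|\varphi\|,\tag{12}$$
where the $o(1)$ is deterministic.

Put $Y_t=\sqrt t\,(\varphi(z_{t+1})-\varphi(z_t))$. Summation by parts gives $\sum_{t\le T}Y_t=O(\sqrt T)$. Also $\mathbb EY_t^2=O(\sqrt t)$, because the state changes only at a review. Thus $\sum_t\mathbb EY_t^2/t^2<\infty$, and the strong law for martingales gives
$$\frac1T\sum_{t\le T}\big(Y_t-\mathbb E[Y_t\mid\mathcal F_t]\big)\to0\quad\text{almost surely.}$$
Together with (12), this yields
$$\limsup_T\frac1T\sum_{t\le T}\hat L_t\varphi\le0\quad\text{almost surely.}\tag{13}$$
The continuous functions on $Z$ form a separable space, and $|\hat L_t\varphi|\le2\Lambda\|\varphi\|$. So outside a single null set, (13) holds for all continuous $\varphi\ge0$.

Given $G$ and $\varepsilon$, choose $\delta=\delta(G,\varepsilon)>0$ such that every probability measure $\pi$ satisfying
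$$\int L_G\varphi\,d\pi\le KK'\delta\,\|\varphi\|\quad\text{for all continuous }\varphi\ge0\tag{14}$$
has $\int\operatorname{dist}(p,E(G))\,d\pi\le\varepsilon$. Such a $\delta$ exists. Otherwise, counterexamples with $\delta\to0$ would have a weak limit point that is balanced and has mean distance at least $\varepsilon$ from $E(G)$, contrary to Lemma 2.

Now fix a path on which (13) and Lemma 1(i) hold, and suppose that the upper limit of the average of $\|G_t-G\|$ is at most $\delta$. By (11) and (13), every weak limit point of the empirical distributions of $z_1,\dots,z_T$ satisfies (14). Since $Z$ is compact, it follows that
$$\limsup_T\frac1T\sum_{t\le T}\operatorname{dist}(p_t,E(G))\le\varepsilon .$$
Finally, $\|x_t-p_t\|\to0$. □

## 6 Rest points

In this section the system is arbitrary, except where soft regret testing is named. A *solitary environment* for $i$ is one in which he is the only player. We write $\beta_{i,t}\in(0,1)^{m_i}$ for the game it offers in period $t$. The *history of $i$* consists of his behaviors, actions and payoffs, together with the random numbers used so far by him and by his solitary environment.

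**Lemma 3.**

*i) (Separation.) For every environment and every player $i$ in it, there is a solitary environment in which the process $(x_{i,t},\beta_{i,t})$ has the law of the original process $(x_{i,t},v_i(G_t,x_t))$.*

*ii) (Recombination.) Let $G$ be a game, let $\mathcal E_i$ be a solitary environment for each of its players, and let $T_0\ge0$. There is a joint environment, in which Nature runs all the $\mathcal E_i$, with the following properties.*

*(a) Given the joint history at the end of any period, the history of each $i$ continues according to its law under $\mathcal E_i$.*

*(b) The players' histories are independent through period $T_0$.*

*(c) Suppose that on some path $x_t\rightsquigarrow x'$ and $\beta_{i,t}\rightsquigarrow v'_i$ for all $i$, and that the numbers*
$$u_i'(a)=u_i(a)+v_i'(a_i)-u_i(a_i,x'_{-i})\tag{15}$$
*lie in $(0,1)$. Then on that path $G_t\rightsquigarrow G'$, the game with payoffs (15).*

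**Proof.** For (i), Nature privately simulates the original environment and the other players, and offers $\beta_{i,t}=v_i(G_t,x_t)$. Player $i$'s action and payoff then have their original conditional law. After seeing them, Nature draws the simulated players' actions and payoffs from their conditional distribution given his. The whole simulated process therefore has the original law.

For (ii), Nature reports $i$'s behaviors, actions and payoffs to $\mathcal E_i$, which proposes $\beta_{i,t}$. She sets
$$u_{i,t}(a)=u_i(a)+\beta_{i,t}(a_i)-u_i(a_i,x_{-i,t})\tag{16}$$
if $t>T_0$ and all these numbers lie in $(0,1)$. Otherwise she sets $u_{i,t}(a)=\beta_{i,t}(a_i)$. Payoffs are drawn independently.

In both cases $v_i(G_t,x_t)=\beta_{i,t}$. So given the past, the current behaviors and proposals, and his own action $a_i$, player $i$ receives 1 with probability $\beta_{i,t}(a_i)$. His history thus has the same transition probabilities as under $\mathcal E_i$, which proves (a). Through period $T_0$ the players do not interact, which proves (b). Under the hypothesis of (c), the right side of (16) converges to (15) outside a set of density zero. Along the remaining periods it eventually lies in $(0,1)$, so (16) is the formula in use. This proves (c). □

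**Lemma 4.** *For every system, $R$ is consistent.*

**Proof.** Let $x\in R(G)$. If $G_t\rightsquigarrow G'$ and $x_t\rightsquigarrow x'$, then $v_i(G_t,x_t)\rightsquigarrow v_i(G',x')$, which is close to $v_i(G,x)$ when $(G',x')$ is close to $(G,x)$. By Lemma 3(i), $x_i\in R(v_i(G,x))$.

Conversely, suppose that $x_i\in R(v_i(G,x))$ for all $n$ players, and let $\varepsilon>0$. For each $i$, let $A_i$ be the event that $(x_{i,t},\beta_{i,t})\rightsquigarrow(x_i',v_i')$ for some limit within $\varepsilon$ of $(x_i,v_i(G,x))$. Choose a solitary environment $\mathcal E_i$ under which $A_i$ has positive probability.

By Lévy's zero-one law, the conditional probability of $A_i$ given $i$'s history tends to one almost surely on $A_i$. Choose $T_0$ so large that, for each $i$, this conditional probability exceeds $1-1/n$ at time $T_0$ with positive probability. Apply Lemma 3(ii). By (b), all $n$ conditional probabilities exceed $1-1/n$ together with positive probability. By (a) and the union bound, $\bigcap_iA_i$ has positive probability.

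On this event, (15) is within a constant multiple of $\varepsilon$ of $u_i(a)$, so it lies in $(0,1)$ when $\varepsilon$ is small. By (c), $G_t\rightsquigarrow G'$ and $x_t\rightsquigarrow x'$, with $(G',x')$ within a constant multiple of $\varepsilon$ of $(G,x)$. Hence $x\in R(G)$. □

**Proof of Theorem 2.** If a system learns $S$, then $S=R$ is closed, and it is consistent by Lemma 4. It is nonempty because it is approached in every constant game.

Conversely, let $S$ be nonempty, closed and consistent. For each player $i$ and each number of actions, let
$$C_i=\{(p,v):\ p\in S(v)\}$$
be the graph of $S$ on his one-person games. Let $r_i$ be the distance to $C_i$. This function is Lipschitz. Since $S$ is closed, for $v\in(0,1)^{m_i}$ it vanishes exactly when $p\in S(v)$. Consistency then gives $E=S$.

Choose a dense sequence $(p^k,v^k)_{k\ge1}$ in $C_i$. Let the player use soft regret testing with $r_i$, starting content with strategy $p^k$ with probability $2^{-k}$. By Theorem 1, this system robustly approaches $S$. Consequently, almost surely, $G_t\rightsquigarrow G'$ and $x_t\rightsquigarrow x'$ imply $x'\in S(G')$. Since $S$ is closed, $R\subseteq S$.

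For the reverse inclusion, place player $i$ in the constant one-person game $v^k$ and condition on his starting at $p^k$. The probability that he never revises is
$$\mathbb E\prod_t\Big(1-\rho_{i,t}\,f_i\big(r_i(p^k,\hat v_{i,t})\big)\Big),\tag{17}$$
where the expectation refers to a player who keeps $p^k$ forever. By Lemma 1(iii), $r_i(p^k,\hat v_{i,t})=O(t^{-1/13})$ almost surely. By (3), the terms subtracted in (17) are summable. Each is less than one, so (17) is positive.

Thus $p^k\in R(v^k)$. Since $R$ is closed, $S\subseteq R$ on one-person games. Both concepts are consistent, so $S\subseteq R$ on all games. □

The remaining step follows the idea of [13], which is to embed a given best reply in a game that forces it. We give a direct construction, using a copying device of the kind employed in [4].

**Lemma 5.** *Let $p$ be an optimal strategy in player $i$'s one-person game $v$. There is a three-person game $\Gamma$ in which every Nash equilibrium $x$ has $x_i=p$ and $v_i(\Gamma,x)=v$.*

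**Proof.** Add players $j$ and $k$ with the same action set as $i$. When the three choose $a$, $b$ and $c$ respectively, let
$$\begin{aligned}u_i&=v(a)+\theta\,\big(p(a)-\mathbf 1\{b=a\}\big),\\ u_j&=\tfrac12-\theta\,\mathbf 1\{b=c\},\\ u_k&=\tfrac12+\theta\,\big(\mathbf 1\{b=c\}-\mathbf 1\{a=c\}\big),\end{aligned}$$
where $\theta>0$ is small enough that all payoffs lie in $(0,1)$. Let $x$ be an equilibrium.

Suppose $x_j\ne x_i$. Then $k$ uses only actions $c$ with $x_j(c)>x_i(c)$. So $j$ uses every action that $k$ uses, and some action is unused by $k$. Player $j$ gains by switching to that action, a contradiction. Hence $x_j=x_i$, and action $a$ earns player $i$
$$v(a)+\theta\,\big(p(a)-x_i(a)\big).\tag{18}$$

Suppose $x_i\ne p$. Choose $a$ and $a'$ with $x_i(a)>p(a)$ and $x_i(a')<p(a')$. Then $p(a')>0$, so $v(a')\ge v(a)$. By (18), $a'$ is strictly better than $a$, although $i$ uses $a$. Hence $x_i=p$, and (18) equals $v(a)$. □

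**Proof of Theorem 3.** By Lemma 4 and optimality in one-person games, every rest point is a Nash equilibrium. Let $p$ be optimal in $v$, and take $\Gamma$ from Lemma 5. The system has a rest point in $\Gamma$, which must be an equilibrium. Lemmas 4 and 5 give $p\in R(v)$. Thus $R(v)$ is the whole set of optimal strategies, and by Lemma 4, $R(G)$ is the whole set of Nash equilibria.

Nash equilibrium is itself nonempty, closed and consistent, so it is learnable by Theorem 2. □

**Proof of Theorem 4.** For each $i$, apply Lemma 5 to $p=x_i$ and $v=v_i(G,x)$. In the resulting constant game, the hypothesis implies that $i$'s behavior and payoff vector tend to $x_i$ and $v_i(G,x)$ in the sense of $\rightsquigarrow$, almost surely.

Separate $i$ from that game by Lemma 3(i), and recombine the players by Lemma 3(ii) with $T_0=0$. Almost surely $x_t\rightsquigarrow x$. The game (15) is $G$ itself, so $H_t=G_t-G$ satisfies $H_t\rightsquigarrow0$.

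It remains to replace small perturbations by rare ones. Choose $\eta>0$ such that every payoff of $G$ lies in $(\eta,1-\eta)$. Let Nature compute $H_t$ as before. If $\|H_t\|\ge\eta$, she uses $G+H_t$. Otherwise she uses $G+\eta H_t/\|H_t\|$ with probability $\|H_t\|/\eta$, and $G$ with the remaining probability.

The expected game is still $G+H_t$. So each player's history has the same transition probabilities as before, and again $x_t\rightsquigarrow x$ and $H_t\rightsquigarrow0$ almost surely. The conditional probability that period $t$ is altered is at most $\|H_t\|/\eta$. By the strong law for martingales, the altered periods have density zero almost surely. □

## 7 Convergence in probability

When occasional large perturbations are allowed, some exceptional periods must be allowed too. Without such perturbations, we can make a statement about every sufficiently late period. This gives the conclusion of [7, Theorem 2] for any number of players, with no annealing of tolerances.

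**Theorem 5.** *In the setting of Theorem 1, suppose that $\gamma_i=1$ for all $i$ and that $\mathbb E\|G_t-G\|\to0$ for a fixed game $G$. Then $\operatorname{dist}(x_t,E(G))\to0$ in probability.*

**Proof.** Now $L=L_G$ has the form $\Lambda(P-I)$ for a Markov kernel $P$. No revisions are discarded in deriving (12), so its left side equals $\hat L_t\varphi$ up to an error $o(1)\|\varphi\|$, uniformly over bounded measurable $\varphi$. Let $\mu_t$ be the law of $z_t$. By (11) and Lemma 1(ii),
$$\|\mu_{t+1}-\mu_te^{L/\sqrt t}\|_{TV}=o(t^{-1/2}).$$

Fix $\tau>0$ and let $t'=t-\lfloor\tau\sqrt t\rfloor$. Markov kernels do not increase total variation, and $\sum_{l=t'}^{t-1}l^{-1/2}\to\tau$. Adding the errors from $t'$ to $t$ therefore gives
$$\|\mu_t-\mu_{t'}e^{\tau L}\|_{TV}\to0 .\tag{19}$$

Let $b_k$ be the Poisson probabilities with mean $\Lambda\tau$, and put $b_{-1}=0$. Then
$$e^{\tau L}L=\Lambda\sum_{k\ge0}(b_{k-1}-b_k)P^k .$$
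Since the sequence $b_k$ is unimodal, this operator has norm at most $2\Lambda\max_kb_k$. By (19), the same number bounds $\limsup_t\|\mu_tL\|_{TV}$. Letting $\tau\to\infty$ shows that $\|\mu_tL\|_{TV}\to0$.

Every weak limit point of $(\mu_t)$ is therefore balanced. Lemma 2 and $\|x_t-p_t\|\to0$ complete the proof. □

## Appendix

**Proof of Lemma 1.** Fix a player $i$. Write $s_t$ for his window length and $W_t=\{t-s_t+1,\dots,t\}$. For each action $a$, put
$$M_t(a)=\frac1{s_t}\sum_{l\in W_t}\Big(\frac{y_{i,l}\mathbf 1\{a_{i,l}=a\}}{x_{i,l}(a)}-v_i(G_l,x_l)(a)\Big).$$
The game $G_l$ is chosen before the actions of period $l$ are drawn, so the summands are martingale differences. By (4) they are $O(t^{1/12})$ in absolute value. The Azuma–Hoeffding inequality gives, for some $b>0$,
$$\Pr\big(\|M_t\|>t^{-1/13}\big)\le2m_i\exp\big(-b\,t^{1/3-1/6-2/13}\big)=2m_i\exp\big(-b\,t^{1/78}\big).\tag{A1}$$
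By the Borel–Cantelli lemma, $\|M_t\|=O(t^{-1/13})$ almost surely. In a constant one-person game the estimation error is at most $\|M_t\|$, since the truncation in (1) cannot increase it. This proves (iii).

Let $B_t$ be the event that some player reviews in a period of $W_t\setminus\{t\}$. Outside $B_t$ we have $p_l=p_t$ throughout the window, and hence $\|x_l-p_t\|=O(t^{-1/12})$. The estimation error never exceeds one. So for every $G$,
$$\|\hat v_{i,t}-v_i(G,p_t)\|\le\min\{1,\|M_t\|\}+\mathbf 1_{B_t}+O(t^{-1/12})+\frac1{s_t}\sum_{l\in W_t}\|G_l-G\|,\tag{A2}$$
with an implied constant that does not depend on $G$. We have $\Pr(B_t)=O(t^{1/3-1/2})$. Taking expectations in (A2), using (A1), and summing over $i$ proves (ii).

Reviews are independent events, so by (4) and the strong law there are almost surely $O(\sqrt T)$ of them by time $T$. Each belongs to $O(T^{1/3})$ of the windows $W_t$ with $t\le T$. Hence $\sum_{t\le T}\mathbf 1_{B_t}=O(T^{5/6})$. The first three terms of (A2) thus average to zero, outside a null set that does not depend on $G$.

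Finally, a period $l$ belongs to $O(l^{1/3})$ windows, and has weight $O(l^{-1/3})$ in each. The sum over $t\le T$ of the last term in (A2) is therefore at most a constant times $\sum_{l\le T}\|G_l-G\|$. Summing over $i$ proves (i). □

## References

1. Babichenko, Y., Completely uncoupled dynamics and Nash equilibria, *Games and Economic Behavior*, **76** (2012), 1–14.

2. Benaïm, M., and S. J. Schreiber, Ergodic properties of weak asymptotic pseudotrajectories for semiflows, *Journal of Dynamics and Differential Equations*, **12** (2000), 579–598.

3. Bouchaud, J.-P., Weak ergodicity breaking and aging in disordered systems, *Journal de Physique I*, **2** (1992), 1705–1713.

4. Daskalakis, C., P. W. Goldberg, and C. H. Papadimitriou, The complexity of computing a Nash equilibrium, *SIAM Journal on Computing*, **39** (2009), 195–259.

5. Du, S., A note on learnable Nash equilibrium, arXiv:2606.22701 (2026).

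6. Duvocelle, B., P. Mertikopoulos, M. Staudigl, and D. Vermeulen, Multiagent online learning in time-varying games, *Mathematics of Operations Research*, **48** (2023), 914–941.

7. Foster, D. P., and H. P. Young, Regret testing: a simple payoff-based procedure for learning Nash equilibrium, manuscript, February 2006. Published as Regret testing: learning to play Nash equilibrium without knowing you have an opponent, *Theoretical Economics*, **1** (2006), 341–367.

8. Fudenberg, D., and D. M. Kreps, Learning mixed equilibria, *Games and Economic Behavior*, **5** (1993), 320–367.

9. Germano, F., and G. Lugosi, Global Nash convergence of Foster and Young's regret testing, *Games and Economic Behavior*, **60** (2007), 135–154.

10. Hart, S., and A. Mas-Colell, Uncoupled dynamics do not lead to Nash equilibrium, *American Economic Review*, **93** (2003), 1830–1836.

11. Marden, J. R., H. P. Young, and L. Y. Pao, Achieving Pareto optimality through distributed learning, *SIAM Journal on Control and Optimization*, **52** (2014), 2753–2770.

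12. McKelvey, R. D., and T. R. Palfrey, Quantal response equilibria for normal form games, *Games and Economic Behavior*, **10** (1995), 6–38.

13. Norde, H., J. Potters, H. Reijnierse, and D. Vermeulen, Equilibrium selection and consistency, *Games and Economic Behavior*, **12** (1996), 219–225.

14. Peleg, B., and S. Tijs, The consistency principle for games in strategic form, *International Journal of Game Theory*, **25** (1996), 13–34.

15. Pradelski, B. S. R., and H. P. Young, Learning efficient Nash equilibria in distributed systems, *Games and Economic Behavior*, **75** (2012), 882–897.

16. Shah, V., and J. R. Marden, On the fragility of efficiency: uncoupled learning with a deviant, arXiv:2610.06548 (2026).

17. Yongacoglu, B., G. Arslan, L. Pavel, and S. Yüksel, Paths to equilibrium in games, arXiv:2403.18079 (2024).

18. Young, H. P., Learning by trial and error, *Games and Economic Behavior*, **65** (2009), 626–643.

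19. Zhang, B. H., G. Farina, I. Anagnostides, F. Cacciamani, S. M. McAleer, A. A. Haupt, A. Celli, N. Gatti, V. Conitzer, and T. Sandholm, Steering no-regret learners to a desired equilibrium, arXiv:2306.05221 (2023).
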